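\documentclass{autart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{A Short Input-to-State Stability Proof for Koopman Predictive Control Operating within Its Terminal Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Koopman operator; Model predictive control; Input-to-state stability; Nonlinear time-varying system; Online learning.
\end{keyword}

\begin{abstract}
This paper gives a short, self-contained proof of the input-to-state stability theorem of Zhang, Ren, Duan, Sun and Chen for predictive control with an online-updated Koopman model.
As in their argument, the lifted state is assumed to stay in the terminal ellipsoid, the state matrices and terminal weights are bounded, and changes of the predictor count as part of the error.
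We measure these changes over the prediction horizon, because a one-step measure fails for general model sequences.
The proof consists of one comparison of input sequences and the triangle inequality.
It gives exponential decay and a linear gain for every horizon.
The term for predictor changes can be dropped if updates require a positive error threshold, the lifting contains the plant state, the ellipsoid levels are bounded, and the terminal weight is either held between updates or re-optimized with a positive margin.
An example shows that re-optimization with zero margin can destroy stability even when the model is exact.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Koopman models have become a common route from measured data to controllers for nonlinear plants.
The state is lifted by a family of observables, a linear model is fitted in the lifted space, and linear model predictive control (MPC) is applied to it~\cite{korda}.
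Since the fit is inexact, one needs to know how its error affects the closed loop~\cite{dejong,shang}.
For time-varying plants, Zhang et al.~\cite{zhang} refit the model on a sliding window and compute the terminal weight from a semidefinite program (SDP).
Their main theorem \cite[Theorem~2]{zhang} asserts input-to-state stability (ISS) with respect to the approximation error, provided that the lifted state keeps a margin from the boundary of the terminal ellipsoid.
Its proof draws on a region-of-attraction lemma, a recursive-feasibility theorem, a termwise expansion with Young's inequality, and an ISS-Lyapunov criterion.

For a fixed model, the established approach has two stages.
One proves that the value function decreases nominally~\cite{mayne}, and then uses its continuity to account for disturbances~\cite{limon09}.
The work closest to ours is that of Liao-McPherson et al.~\cite[Section~IV]{liao}, who carry this out with the square root of the value function for input-constrained linear MPC with the Riccati terminal weight.
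They obtain its Lipschitz continuity from monotonicity properties of the optimizer.
The same function is treated by parametric quadratic programming in~\cite{belgioioso}, and by incremental bounds on the dynamics and costs in~\cite{schiller}.
We take the square root, and the form of the resulting recursion, from these works.
We also use two classical facts: appending the terminal feedback does not raise the cost~\cite{mayne}, and a sufficiently cheap trajectory ends in the terminal set without being constrained to~\cite{limon06}.

This paper arranges these ingredients so that the two stages become one estimate. It makes three contributions.
\begin{itemize}
\item First, we prove ISS for any sequence of models, assuming that the state lies in the terminal ellipsoids and that the state matrices and terminal weights are bounded (Theorem~\ref{thm:iss}). The input is the approximation error together with a variation term, which vanishes when the model and weight are unchanged.
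\item Second, we examine the variation term. A weight re-optimized with a positive margin can be replaced by one that depends only on the model (Proposition~\ref{prop:lqr}). For such weights, or weights held between updates, a positive update threshold removes the term, provided that the lifting contains the plant state and the ellipsoid levels are bounded (Corollary~\ref{cor:trigger}).
\item Third, we show by examples that two broader readings of \cite[Theorem~2]{zhang} are false. One charges only a one-step discrepancy for arbitrary model changes. The other allows any SDP minimizer at each instant with zero margin.
\end{itemize}

Compared with~\cite{zhang}, our proof needs none of the four tools listed above.
Compared with~\cite{liao,belgioioso,schiller}, it needs neither a nominal decrease theorem nor a regularity lemma, because the optimal value is evaluated only at states that the plant visits.
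The old inputs are carried to the measured state first and extended to full length afterwards.
The extension therefore uses the new terminal gain, and a model update needs no separate argument.
The whole proof is in Appendices~\ref{app:lemma} and~\ref{app:iss} and invokes no outside result.

Section~\ref{sec:problem} fixes the setting.
Section~\ref{sec:control} recalls the controller and states the theorem.
Section~\ref{sec:updates} treats the update rules and the physical state.
Section~\ref{sec:examples} gives the two examples, and Section~\ref{sec:conclusion} closes the paper.

\textit{Notation.}
The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|z\|_W^2=z^\top Wz$.
The operator $\mathrm{col}$ stacks vectors, and $e_i$ is a coordinate vector.
A maximum over an empty set is $0$, and $0^0=1$.

\section{Problem formulation}\label{sec:problem}
The plant is
\begin{equation}
x_{k+1}=f(x_k,u_k,k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb U,
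\end{equation}
where $f$ is unknown and $\mathbb U\subseteq\mathbb R^m$ is closed and contains the origin.
The model in use at time $k$ consists of matrices $A_k,B_k$ and a lifting $g(\cdot,\theta_k):\mathbb R^n\to\mathbb R^r$.
Write $g_k=g(x_k,\theta_k)$.
The approximation error $\epsilon_k$ is defined by
\begin{equation}\label{eq:lifted}
\tilde g_{k+1}:=g(x_{k+1},\theta_k)=A_kg_k+B_ku_k+\epsilon_k .
\end{equation}
Thus $\tilde g_{k+1}=g_{k+1}$ unless the lifting is retrained.

The lifted closed loop is ISS with respect to a signal $w$ if
\[
\|g_k\|\le\beta(\|g_0\|,k)+\sigma\big(\sup\nolimits_j\|w_j\|\big)
\]
for some $\beta$ of class $\mathcal{KL}$ and $\sigma$ of class $\mathcal K$.
As in~\cite{zhang}, this is required along the trajectories that satisfy the standing assumptions.
We have \textbf{two objectives}:
\begin{enumerate}
\item to derive such a bound directly from the MPC problem, with explicit $\beta$ and $\sigma$;
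\item to give conditions under which $w$ can be taken to be $\epsilon$ alone.
\end{enumerate}

\section{Stability of the predictive controller}\label{sec:control}
This section writes the MPC cost of~\cite{zhang} as a squared norm and then states the ISS estimate.

\subsection{Controller design}
Fix a horizon $H\ge1$ and weights $Q,R\succ0$.
At time $k$ the controller has a terminal weight $P_k\succ0$, a gain $K_k$ and a level $\gamma_k\ge0$ with
\begin{subequations}\label{eq:terminal}
\begin{align}
&(A_k+B_kK_k)^\top P_k(A_k+B_kK_k)+Q+K_k^\top RK_k\preceq P_k,\label{eq:lyap}\\
&K_kz\in\mathbb U\quad\text{whenever }\|z\|_{P_k}^2\le\gamma_k.\label{eq:adm}
\end{align}
\end{subequations}
In~\cite{zhang} these data come from the SDP recalled in Section~\ref{sec:updates}.
Here any choice satisfying~\eqref{eq:terminal} is allowed.

A \emph{plan} is a sequence $v=(v_0,\dots,v_{j-1})\in\mathbb U^j$ of any length $0\le j\le H$.
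For $z_0=z$ and $z_{i+1}=A_kz_i+B_kv_i$, set
\[
\Phi_k(z,v)=\mathrm{col}\big(Q^{\frac12}z_0,R^{\frac12}v_0,\dots,Q^{\frac12}z_{j-1},R^{\frac12}v_{j-1},P_k^{\frac12}z_j\big).
\]
For each length, this expression is linear in $(z,v)$.
The \emph{cost} of $v$ from $z$ is $\|\Phi_k(z,v)\|^2$, so the empty plan costs $\|z\|_{P_k}^2$.
The MPC problem, which has no terminal constraint, is
\begin{equation}\label{eq:mpc}
N_k=\min_{v\in\mathbb U^H}\|\Phi_k(g_k,v)\|.
\end{equation}
A minimizer exists because $\mathbb U$ is nonempty and closed and $R\succ0$.
Write it as $(u_k,v^k)$, where $u_k$ is the applied input and the \emph{tail} $v^k$ has length $H-1$.

\subsection{Stability analysis}
\begin{assumption}\label{ass}
\begin{rm}
For all $k\ge0$: (i) $\|g_k\|_{P_k}^2\le\gamma_k$; (ii) $\|A_k\|\le a$ and $P_k\preceq pI$, with constants $a,p$.
\end{rm}
\end{assumption}
Call $\gamma_k-\|g_k\|_{P_k}^2$ the \emph{margin}.
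Assumption~5 of~\cite{zhang} asks for a margin of at least $\mu_k\|\epsilon_k\|$ at every instant, with a certain $\mu_k\ge0$, and so implies (i).
Part (ii) is implicit in~\cite{zhang}, whose time-independent comparison functions are built from the largest eigenvalue of the terminal weight and from powers of the state matrix.
It is automatic when finitely many models and weights occur.

The key observation is that the optimum in~\eqref{eq:mpc} is also no worse than any shorter plan.
\begin{lemma}\label{lem}
(Comparison with shorter plans):
\begin{rm}
Under~\eqref{eq:terminal} and Assumption~\ref{ass}(i), $N_k\le\|\Phi_k(g_k,v)\|$ for every plan $v$ of length at most $H$.
\end{rm}
\end{lemma}
Appendix~\ref{app:lemma} contains the proof.
The lemma will be applied to the empty plan and to the previous tail.

At an update, the proof in~\cite{zhang} enlarges $\epsilon_k$ by a discrepancy between the two models.
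We keep this contribution separate, as the \emph{variation term}
\begin{equation}\label{eq:delta}
\delta_k=\|\Phi_{k+1}(g_{k+1},v^k)-\Phi_k(\tilde g_{k+1},v^k)\|.
\end{equation}
It compares the new and old weighted predictions from the same plant state $x_{k+1}$ under the same inputs.
It is zero when $(A_k,B_k,\theta_k,P_k)$ does not change.
Since $\Phi_k(z,v)$ is polynomial in $(A_k,B_k,P_k^{1/2},z,v)$, for bounded data $\delta_k$ is at most a constant times the change in these matrices and in the lifted state.

\begin{theorem}\label{thm:iss}
\begin{rm}
Let~\eqref{eq:terminal} and Assumption~\ref{ass} hold, and put
\[
q=\lambda_{\min}(Q),\qquad \rho=\sqrt{1-q/p}<1,\qquad L=\Big(p\sum_{i=0}^{H-1}a^{2i}\Big)^{1/2}.
\]
Then the closed loop under~\eqref{eq:mpc} satisfies, for all $k\ge0$,
\begin{equation}\label{eq:iss}
\|g_k\|\le\sqrt{p/q}\;\rho^k\|g_0\|+\frac{\max_{j<k}\,(L\|\epsilon_j\|+\delta_j)}{\sqrt q\,(1-\rho)} .
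\end{equation}
Hence it is ISS with respect to $(\epsilon,\delta)$, and with respect to $\epsilon$ alone if the model and weight are fixed.
\end{rm}
\end{theorem}
Appendix~\ref{app:iss} contains the proof.

\begin{remark}
(Relation to \cite[Theorem~2]{zhang}):
\begin{rm}
The calculation in~\cite{zhang} uses the same model and weight at times $k$ and $k+1$.
In that setting $\delta_k=0$, and~\eqref{eq:iss} gives the same conclusion from a weaker margin condition.
At updates, the discrepancy charged in~\cite{zhang} is the one-step quantity
\begin{equation}\label{eq:onestep}
(A_{k+1}-A_k)g_{k+1}+(B_{k+1}-B_k)u_{k+1},
\end{equation}
and no property of the update law is used.
Our term~\eqref{eq:delta} can be nonzero when~\eqref{eq:onestep} vanishes.
Section~\ref{ex:one} shows that such a correction is necessary at this level of generality.
\end{rm}
\end{remark}

\section{Update mechanisms}\label{sec:updates}
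Theorem~\ref{thm:iss} does not depend on this section.
Here we use the particular update rules of \cite[Algorithm~2]{zhang} to remove $\delta$ from the estimate.

\subsection{Re-optimization of the terminal weight}
Let $\overline U\succ0$ be such that $\{u:u^\top\overline U^{-1}u\le1\}\subseteq\mathbb U$.
Following Kothare et al.~\cite{kothare}, the SDP of~\cite{zhang} minimizes $\gamma>0$ over $\overline P\succ0$ and $Y$ subject to
\begin{equation}\label{eq:sdp}
\begin{gathered}
\begin{bmatrix}
\overline P&*&*&*\\
A_k\overline P+B_kY&\overline P&*&*\\
Q^{\frac12}\overline P&0&\gamma I&*\\
R^{\frac12}Y&0&0&\gamma I
\end{bmatrix}\succeq0,\\
\begin{bmatrix}1&*\\ g_k&\overline P\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}\overline U&*\\ Y^\top&\overline P\end{bmatrix}\succeq0,
\end{gathered}
\end{equation}
where $*$ is determined by symmetry.
Put $P=\gamma\overline P^{-1}$ and $K=Y\overline P^{-1}$.
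By Schur complements, the three constraints say respectively that $(P,K)$ satisfies~\eqref{eq:lyap}, that $\|g_k\|_P^2\le\gamma$, and that $\gamma KP^{-1}K^\top\preceq\overline U$.
The last of these implies~\eqref{eq:adm}.
We call such a triple $(P,K,\gamma)$ feasible and denote the infimum of $\gamma$ by $\gamma_k^*$.

If $g_k\ne0$, lowering $\gamma$ to $\|g_k\|_P^2$ preserves feasibility, so the margin at a minimizer is zero.
An optimal weight therefore leaves room for approximation error only if it remains feasible at a level above $\gamma_k^*$.
In that case the controller can be identified explicitly.

By~\eqref{eq:lyap}, $(A_k,B_k)$ is stabilizable.
Let $F_k$ and $S_k$ be the gain and cost matrix of its unconstrained linear-quadratic regulator (LQR) with weights $Q,R$.
\begin{proposition}\label{prop:lqr}
\begin{rm}
If $(P_k,K_k,\gamma_k)$ is feasible and $\|g_k\|_{P_k}^2=\gamma_k^*<\gamma_k$, then $u_k=F_kg_k$.
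If this holds for all $k$ together with Assumption~\ref{ass}(ii), then~\eqref{eq:iss} holds with $\delta$ computed from the weights $S_k$, which change only when the model does.
\end{rm}
\end{proposition}
Appendix~\ref{app:lqr} contains the proof.
It builds on the observation in~\cite{kothare} that the nominal SDP without input constraints recovers the LQR.

\subsection{Triggered model updates}
Assume, as in the analysis of the physical state in~\cite{zhang}, that the lifting contains the plant state:
\begin{equation}\label{eq:decoder}
x=Cg(x,\theta),\qquad C=[I_n\ \ 0].
\end{equation}
The algorithm in~\cite{zhang} replaces the model only after a batch of $b$ new transitions whose squared state-prediction errors sum to more than a threshold $\eta$.
By~\eqref{eq:lifted} and~\eqref{eq:decoder}, these errors are the vectors $C\epsilon_j$.
For $\eta>0$, an update thus certifies that the approximation error has been large.

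\begin{corollary}\label{cor:trigger}
\begin{rm}
Let~\eqref{eq:terminal}, \eqref{eq:decoder} and Assumption~\ref{ass} hold, with $\eta>0$ and $\gamma_k\le\bar\gamma$ for all $k$.
Suppose that $P_k$ changes only at model updates, or that the hypothesis of Proposition~\ref{prop:lqr} holds for all $k$.
Then
\begin{equation}\label{eq:pure}
\|g_k\|\le\sqrt{p/q}\;\rho^k\|g_0\|+c\max_{j<k}\|\epsilon_j\|,
\end{equation}
where $c=q^{-1/2}\max\{L/(1-\rho),\sqrt{b\bar\gamma/\eta}\}$.
\end{rm}
\end{corollary}
For $\eta=0$ we prove only~\eqref{eq:iss}.
We do not decide whether~\eqref{eq:onestep} would then suffice for the specific least-squares updates of~\cite{zhang}.

\begin{corollary}\label{cor:plant}
\begin{rm}
Let~\eqref{eq:decoder} hold and let $g(\cdot,\theta_0)$ be $\mu_g$-Lipschitz.
\begin{enumerate}
\item[(a)] Under the hypotheses of Theorem~\ref{thm:iss}, if $g(0,\theta_0)=0$, the plant state is ISS with respect to $(\epsilon,\delta)$.
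\item[(b)] Under the hypotheses of Corollary~\ref{cor:trigger}, the plant state is ISS with respect to $\epsilon$, whatever the value of $g(0,\theta_0)$.
\end{enumerate}
\end{rm}
\end{corollary}
Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Examples}\label{sec:examples}
In both examples $g(x)=x$ and $\epsilon_k\equiv0$.
Assumption~\ref{ass} holds, and so does Assumption~5 of~\cite{zhang}.

\subsection{A rotating model}\label{ex:one}
\textbf{Parameter setting:}
Take $r=3$, $Q=I$, $B_k=0$, $K_k=0$ and $\gamma_k=4$.
With indices modulo $3$, let the plant be $x_{k+1}=A_kx_k$, where
\begin{gather*}
A_ke_k=e_{k+1},\qquad A_ke_{k+1}=e_{k+2},\qquad A_ke_{k+2}=0,\\
P_k=3e_ke_k^\top+2e_{k+1}e_{k+1}^\top+e_{k+2}e_{k+2}^\top .
\end{gather*}

\textbf{Results and analysis:}
We have $P_k-A_k^\top P_kA_k=I$, so~\eqref{eq:terminal} holds.
Along the trajectory $x_k=e_k$, the discrepancy~\eqref{eq:onestep} equals $e_{k+2}-e_{k+2}=0$.
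Yet $\|x_k\|=1$ for all $k$.
Thus~\eqref{eq:onestep} cannot replace $\delta_k$ in Theorem~\ref{thm:iss}.

\subsection{Re-optimization with zero margin}\label{ex:two}
Terminal ingredients that are recomputed online are known to need care~\cite{wan}.
For the present controller they can sustain an oscillation.

\textbf{Parameter setting:}
Take the time-invariant plant with state $\xi\in\mathbb R^6$ and input $\nu\in\mathbb R^2$ given by
\begin{equation}\label{eq:example}
\xi^+=(\xi_5,\ \xi_1+\nu_1,\ 2\xi_2+\nu_2,\ \xi_2,\ \xi_3,\ \xi_4).
\end{equation}
Let $H=2$, $Q=I$ and $R=\mathrm{diag}(21,1)$.
Let $\mathbb U$ be the symmetric box with bounds $u_{\max}=(10^5,16)$, and let $\overline U=\mathrm{diag}(u_{\max})$, as prescribed in~\cite{zhang}.

\textbf{Results and analysis:}
One can choose an exact minimizer of the SDP at each instant so that the closed loop from $8e_1$ has period $4$; see Appendix~\ref{app:example}.
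The construction uses the gap between the box and the ellipsoid of $\overline U$.
The controller first counts on a large future input $\nu_2$, and the next terminal weight discourages it from applying that input.
Hence the strict inequality in Proposition~\ref{prop:lqr} cannot be omitted.
Likewise, \cite[Theorem~2]{zhang} fails if it is read as allowing arbitrary minimizers with zero margin.

\section{Conclusion}\label{sec:conclusion}
Inside the terminal ellipsoid, the MPC optimum is no worse than any shorter plan.
For bounded state matrices and weights, this fact and the triangle inequality give exponential ISS with respect to the approximation error and the variation of the predictor.
Under the hypotheses of Corollary~\ref{cor:trigger}, the approximation error alone suffices.
The examples show that, without such hypotheses, changes of the model and of the terminal weight must both be accounted for.

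\appendix
\section{Proof of Lemma~\ref{lem}}\label{app:lemma}
\begin{pf}
Consider a plan of length $j<H$ whose cost from $g_k$ is at most $\gamma_k$.
Its final state satisfies $\|z_j\|_{P_k}^2\le\gamma_k$, so $K_kz_j\in\mathbb U$ by~\eqref{eq:adm}.
Appending this input replaces the term $\|z_j\|_{P_k}^2$ of the cost by
\[
\|z_j\|_Q^2+\|K_kz_j\|_R^2+\|(A_k+B_kK_k)z_j\|_{P_k}^2,
\]
which is no larger by~\eqref{eq:lyap}.
Repeating up to length $H$ proves the claim for every plan of cost at most $\gamma_k$.
The empty plan is one of these by Assumption~\ref{ass}(i).
Hence $N_k^2\le\gamma_k$, which proves the claim for all other plans.
\end{pf}

\section{Proof of Theorem~\ref{thm:iss}}\label{app:iss}
\begin{pf}
The first block of $\Phi_k$, and Lemma~\ref{lem} for the empty plan, give
\begin{equation}\label{eq:sandwich}
\sqrt q\,\|g_k\|\le N_k\le\sqrt p\,\|g_k\|.
\end{equation}
Put $z=A_kg_k+B_ku_k$.
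Deleting the first stage of the optimal plan leaves
\[
\|\Phi_k(z,v^k)\|^2\le N_k^2-q\|g_k\|^2\le\rho^2N_k^2 .
\]
By~\eqref{eq:lyap}, $qI\preceq Q\preceq P_k\preceq pI$, so $\|\Phi_k(\epsilon_k,0)\|\le L\|\epsilon_k\|$ for the zero plan of length $H-1$.
Apply Lemma~\ref{lem} at time $k+1$ to the tail, and use~\eqref{eq:delta}, $\tilde g_{k+1}=z+\epsilon_k$ and linearity:
\begin{align*}
N_{k+1}&\le\|\Phi_{k+1}(g_{k+1},v^k)\|\\
&\le\|\Phi_k(z,v^k)+\Phi_k(\epsilon_k,0)\|+\delta_k\\
&\le\rho N_k+L\|\epsilon_k\|+\delta_k .
\end{align*}
Iterating this inequality and using~\eqref{eq:sandwich} gives~\eqref{eq:iss}.
\end{pf}

\section{Proof of Proposition~\ref{prop:lqr}}\label{app:lqr}
\textbf{LQR identity~\cite{anderson}:}
If $(A,B)$ is stabilizable and $Q,R\succ0$, the least unconstrained infinite-horizon cost from $z$ is $\|z\|_S^2$ with $S\succ0$.
The optimal gain $F$ satisfies, for all $z$ and $u$,
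\begin{equation}\label{eq:lqr}
\|z\|_Q^2+\|u\|_R^2+\|Az+Bu\|_S^2=\|z\|_S^2+\|u-Fz\|_{R+B^\top SB}^2 .
\end{equation}
\begin{pf}
We drop the index $k$.
By~\eqref{eq:lyap}, the feedback $K$ has infinite-horizon cost at most $\|z\|_P^2$, so $S\preceq P$.
If $g=0$, then $u=0=Fg$, so assume $g\neq0$.

The triple $(P,K,\gamma^*)$ is optimal.
It satisfies the third constraint strictly, because $\gamma^*KP^{-1}K^\top\preceq(\gamma^*/\gamma)\overline U\prec\overline U$.
The triple $(S,F,\|g\|_S^2)$ satisfies the first two constraints by~\eqref{eq:lqr}.
Join the two by a segment in the variables $(\gamma,\overline P,Y)$, in which~\eqref{eq:sdp} is convex.
The points of this segment near the first endpoint are feasible, so optimality gives $\gamma^*\le\|g\|_S^2$.

Now sum~\eqref{eq:lqr} along the optimal plan, and use $S\preceq P$ and Lemma~\ref{lem}:
\[
\|g\|_S^2+\|u-Fg\|_R^2\le N^2\le\|g\|_P^2=\gamma^*\le\|g\|_S^2 .
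\]
Hence $u=Fg$.

By~\eqref{eq:lqr}, $Fg$ is also the first input of the MPC problem with terminal weight $S$ and $\mathbb U=\mathbb R^m$.
For that problem, the data $(S_k,F_k,\gamma_k)$ satisfy~\eqref{eq:terminal} and Assumption~\ref{ass} with the same $a$ and $p$.
Theorem~\ref{thm:iss} applied to it gives the second claim.
\end{pf}

\section{Proofs of Corollaries~\ref{cor:trigger} and~\ref{cor:plant}}\label{app:cor}
\begin{pf}
For Corollary~\ref{cor:trigger}, let $E=\max_{j<k}\|\epsilon_j\|$.
Suppose first that the model is the same at times $0,\dots,k$.
Then $\delta_j=0$ for $j<k$, using the weights $S_j$ in the re-optimized case, and~\eqref{eq:iss} gives~\eqref{eq:pure}.
Otherwise the first update shows that $bE^2>\eta$, and
\begin{equation}\label{eq:large}
q\|g_k\|^2\le\|g_k\|_{P_k}^2\le\bar\gamma\le b\bar\gamma E^2/\eta ,
\end{equation}
which again gives~\eqref{eq:pure}.

For Corollary~\ref{cor:plant}, note that
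\[
\|x_k\|\le\|g_k\|,\qquad \|g_0\|\le\mu_g\|x_0\|+\|g(0,\theta_0)\|.
\]
Together with~\eqref{eq:iss}, this proves (a).
For (b), let $E=\sup_j\|\epsilon_j\|$.
If an update ever occurs,~\eqref{eq:large} gives $\|x_k\|\le cE$ for all $k$.
If none occurs, then $\|g(0,\theta_0)\|\le\|g_k\|+\mu_g\|x_k\|\le(1+\mu_g)\|g_k\|$ for all $k$.
Letting $k\to\infty$ in~\eqref{eq:pure} yields $\|g(0,\theta_0)\|\le(1+\mu_g)cE$.
In both cases,
\[
\|x_k\|\le\mu_g\sqrt{p/q}\,\rho^k\|x_0\|+\big(1+(1+\mu_g)\sqrt{p/q}\,\big)cE .
\]
\end{pf}

\section{Verification of the example in Section~\ref{ex:two}}\label{app:example}
\begin{pf}
Assign phases $0,1,2,3$ to the groups $\xi_1$, $\xi_2$, $(\xi_3,\xi_4)$, $(\xi_5,\xi_6)$, and phases $0,1$ to $\nu_1,\nu_2$.
The dynamics~\eqref{eq:example} advance the phase by one modulo~$4$.

\emph{Minimizers of the SDP.}
Let $g\ne0$ be supported on one phase, with $\|g\|^2\le10^3$.
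Given a feasible point, set to zero the entries of $\overline P$ and $Y$ that link different phases.
This replaces each matrix in~\eqref{eq:sdp} by its block-diagonal part with respect to the phases.
Here the second block row and column of the first matrix are counted one phase back, and the entry $1$ of the second matrix has the phase of $g$.
Feasibility and $\gamma$ are therefore preserved.

Now $P=\mathrm{diag}(p_1,p_2,P_{34},P_{56})$ and $K\xi=(\kappa_1\xi_1,\kappa_2\xi_2)$, and~\eqref{eq:lyap} reads
\begin{align*}
p_1&\ge1+21\kappa_1^2+p_2(1+\kappa_1)^2,& P_{34}&\succeq I+P_{56},\\
p_2&\ge1+\kappa_2^2+\|(2+\kappa_2,1)\|_{P_{34}}^2,& P_{56}&\succeq I+\mathrm{diag}(p_1,0).
\end{align*}
The input constraints are $\gamma\kappa_1^2\le10^5p_1$ and $\gamma\kappa_2^2\le16p_2$.
Ignore the first of these for the moment.
Given $(p_2,\kappa_2)$, it is then optimal to take $\kappa_1=-p_2/(21+p_2)$, $\gamma=\|g\|_P^2$ and
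\[
p_1=1+\frac{21p_2}{21+p_2}<22,\qquad P=\mathrm{diag}(p_1,p_2,2+p_1,2,1+p_1,1).
\]
The remaining constraints are
\[
p_2\ge3+\kappa_2^2+(2+p_1)(2+\kappa_2)^2,\qquad \gamma\kappa_2^2\le16p_2 .
\]
They hold at $(p_2,\kappa_2)=(99,0)$, and $\gamma$ is nondecreasing in $p_2$.
By compactness there is a minimizer with $p_2\le99$.
It has $\gamma<10^5$ and $\kappa_1^2\le p_1$, so the ignored constraint holds too.
We use such a minimizer at each instant, with one modification at time $1$.

All weights below are block diagonal with respect to the phases.
An input whose phase differs from that of the predicted state therefore only adds cost, and it is zero at the MPC optimum.

\emph{Time $0$.}
Let $g=8e_1$ and put $h=8+\nu_1$.
With $\nu_2$ the input planned for the second step, the cost is, up to a constant,
\[
21(h-8)^2+3h^2+\nu_2^2+(2+p_1)(2h+\nu_2)^2 .
\]
Minimizing over $\nu_2$ leaves $21(h-8)^2+wh^2$ with $w=3+4(2+p_1)/(3+p_1)\in(3,7)$.
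Thus $h=168/(21+w)\in(6,7)$ and $|\nu_2|<2h<16$.
These inputs are admissible, and the next state is $he_2$.

\emph{Time $1$.}
Take the SDP minimizer at $g=he_2$, and let $p_1,p_2,\kappa_2$ now denote its entries.
Since $\gamma=p_2h^2$, we have $|\kappa_2h|\le4$.
So $\lambda=2+\kappa_2$ satisfies $\lambda h\ge2h-4>8$.
For $M\ge0$, add to $\|\xi\|_P^2$ the form
\[
D(\xi)=M(\xi_3-\lambda\xi_4)^2+M(\xi_5-\lambda\xi_6)^2 .
\]
Then $D((A+BK)\xi)=M(\xi_3-\lambda\xi_4)^2\le D(\xi)$ and $D(g)=0$, while $KP^{-1}K^\top$ is unchanged.
The modified weight is therefore still a minimizer.

With $y=2h+\nu_2$, the MPC cost is, up to a constant,
\[
(y-2h)^2+(2+p_1)y^2+M(y-\lambda h)^2 .
\]
It is least at $y=(2h+M\lambda h)/(3+p_1+M)$.
This value is below $8$ at $M=0$ and tends to $\lambda h>8$ as $M\to\infty$.
Choose $M$ so that $y=8$.
The input $\nu_2=8-2h$ is admissible, and the next state is $8e_3+he_4$.

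\emph{Times $2$ and $3$.}
No input has phase $2$ or $3$, so the applied inputs are zero.
The state moves to $8e_5+he_6$ and then returns to $8e_1$.
Repeating the same four choices of minimizer gives the periodic orbit.
\end{pf}

\begin{thebibliography}{99}
\bibitem{korda}
M.~Korda and I.~Mezi\'c.
Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control.
\emph{Automatica}, 93:149--160, 2018.

\bibitem{dejong}
T.~de Jong, V.~Breschi, M.~Schoukens, and M.~Lazar.
Koopman data-driven predictive control with robust stability and recursive feasibility guarantees.
arXiv:2405.01292, 2024.

\bibitem{shang}
X.~Shang, J.~Cort\'es, and Y.~Zheng.
On the exponential stability of Koopman model predictive control.
In \emph{Learning for Dynamics and Control}, PMLR 331:1694--1712, 2026.

\bibitem{zhang}
H.~Zhang, Y.~Ren, Z.~Duan, Z.~Sun, and G.~Chen.
Deep Koopman iterative learning and stability-guaranteed control for unknown nonlinear time-varying systems.
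arXiv:2601.21230, 2026.

\bibitem{mayne}
D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert.
Constrained model predictive control: Stability and optimality.
\emph{Automatica}, 36(6):789--814, 2000.

\bibitem{limon09}
D.~Limon, T.~Alamo, D.~M. Raimondo, D.~Mu\~noz de la Pe\~na, J.~M. Bravo, A.~Ferramosca, and E.~F. Camacho.
Input-to-state stability: A unifying framework for robust model predictive control.
In \emph{Nonlinear Model Predictive Control}, pages 1--26. Springer, 2009.

\bibitem{liao}
D.~Liao-McPherson, T.~Skibik, J.~Leung, I.~Kolmanovsky, and M.~M. Nicotra.
An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization.
arXiv:2009.12294, 2020.

\bibitem{belgioioso}
G.~Belgioioso, D.~Liao-McPherson, M.~Hudoba de Badyn, N.~Pelzmann, J.~Lygeros, and F.~D\"orfler.
Stability and robustness of distributed suboptimal model predictive control.
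arXiv:2211.07341, 2022.

\bibitem{schiller}
J.~D. Schiller, P.~Buscherm\"ohle, and M.~A. M\"uller.
A unified framework for the theoretical analysis of output-feedback MPC.
arXiv:2612.19720, 2026.

\bibitem{limon06}
D.~Limon, T.~Alamo, F.~Salas, and E.~F. Camacho.
On the stability of constrained MPC without terminal constraint.
\emph{IEEE Transactions on Automatic Control}, 51(5):832--836, 2006.

\bibitem{kothare}
M.~V. Kothare, V.~Balakrishnan, and M.~Morari.
Robust constrained model predictive control using linear matrix inequalities.
\emph{Automatica}, 32(10):1361--1379, 1996.

\bibitem{wan}
Z.~Wan, B.~Pluymers, M.~V. Kothare, and B.~De Moor.
Comments on: ``Efficient robust constrained model predictive control with a time varying terminal constraint set'' by Wan and Kothare.
\emph{Systems \& Control Letters}, 55:618--621, 2006.

\bibitem{anderson}
B.~D.~O. Anderson and J.~B. Moore.
\emph{Optimal Control: Linear Quadratic Methods}.
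Prentice Hall, 1990.
\end{thebibliography}

\end{document}
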